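# The discrete second order condition for a semilinear elliptic control problem and the Gauss circle problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semilinear elliptic control problem with box constraints in a convex plane domain is discretized by piecewise constant controls and piecewise linear states. We ask how fast the smallest eigenvalue $\delta_h$ of the discrete reduced Hessian tends to the coercivity constant $\delta$ of the second order sufficient condition. We assume that the control meets its bounds transversally, and that $\delta$ is positive and smaller than the second derivative of the integrand in the control. Then $\delta_h-\delta$ is, up to $O(h^2)$, a weighted area defect of the discrete inactive set. The error is $O(h)$, and this is sharp. It is $O(h^{4/3})$ if the switching curves have nonvanishing curvature and the mesh is uniform near them. For an explicit linear-quadratic problem on piecewise uniform meshes the error is not $O(h^{3/2})$, and it is $O(h^{3/2-\varepsilon})$ for all $\varepsilon>0$ if and only if Hardy's conjecture for the Gauss circle problem is true. Finally, we construct a smooth problem with $\delta=0$ and exactly one stationary point whose discretizations on a sequence of locally uniform meshes have at least $ch^{-1/2}$ local solutions.

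**Keywords:** Distributed control, semilinear elliptic equation, finite element method, second order conditions, lattice points.

**AMS subject classification:** 49K20, 49M25, 65N30, 11P21

## 1 Introduction

We consider the optimal control problem

$$
(P)\qquad
\begin{aligned}
&\inf\ J(u)=\int_\Omega L(x,y_u(x),u(x))\,dx,\\
&Ay_u+f(\cdot,y_u)=u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\Gamma,\\
&u\in U^{ad}=\{u\in L^\infty(\Omega)\mid \alpha\le u\le\beta\},
\end{aligned}
$$

in a convex domain $\Omega\subset\mathbb R^2$ with boundary $\Gamma$, where $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$. Its discretization by piecewise constant controls and piecewise linear states is denoted by $(P_h)$.

Arada, Casas and Tröltzsch [2] proved that solutions $\bar u_h$ of $(P_h)$ which converge to a solution $\bar u$ of $(P)$ do so with order $h$, provided that $J''(\bar u)$ is coercive on the critical directions. The coercivity constant $\delta$ is rarely known. What can be computed is the smallest eigenvalue $\delta_h$ of $J_h''(\bar u_h)$ on the triangles where no constraint is active. How accurately does $\delta_h$ approximate $\delta$?

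In the first part of the paper we find the leading term of the error. We assume transversal switching and $0<\delta<\min D_{uu}L(\cdot,y_{\bar u},\bar u)$. The states and adjoint states then converge with order $h^2$, but $\delta_h$ in general does not. Its error is a weighted difference between the areas of the inactive set and of its discrete counterpart (Theorem 1). With some more smoothness, cutting the triangles along the computed switching curves restores the order $h^2|\log h|$ (Theorem 2).

The second part treats uniform meshes, where this area difference is a lattice point discrepancy. For switching curves of nonvanishing curvature we obtain the order $h^{4/3}$ (Theorem 3). For one problem on the disc and one type of piecewise uniform meshes, Theorem 4 gives, for $0<\theta\le1$,

$$
\delta_h-\delta=O(h^{2-\theta})\quad\Longleftrightarrow\quad \#\{k\in\mathbb Z^2:|k|\le r\}=\pi r^2+O(r^\theta).
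$$

For the same problem on suitable polar meshes, the order is exactly $h$.

The last part shows what lattice fluctuations can do when $\delta=0$. Remark 14 in [2] points out that $(P_h)$ may have several solutions. We give $C^\infty$ data for which $(P)$ has a single stationary point, while on a sequence of symmetric, locally uniform meshes $(P_h)$ has at least $ch^{-1/2}$ local solutions (Theorem 5).

We turn to earlier work. Proposition 8 in [2] transfers the coercivity to $J_h$, with the constant $\delta/2$, in the direction needed for the error analysis. Mittelmann [16] computed the smallest eigenvalue of the projected Hessian as numerical evidence for second order conditions. Rigorous a posteriori tests are due to Rösch and Wachsmuth [18] and to Akindeinde and Wachsmuth [1]. Fuica and Jork [7] give quantitative criteria for unregularized problems. These papers aim at the sign of the second variation, and we know of no sharp rate for $\delta_h-\delta$. Second order convergence of the states and the postprocessing of the control go back to Meyer and Rösch [15]; see [13] for a semilinear problem and Hinze [9] for switching curves that are not tied to the mesh. Nonuniqueness for the continuous problem was shown by Pighin [17]. Autran [3] studies local minima induced by quadrature, whereas all integrals are exact here.

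The tools from number theory are classical: van der Corput's estimate and the Bessel series for smoothed lattice point counts (see [12]), and the bounds of Hardy [8] and Huxley [10]. We prove nothing new about the circle problem itself. The new points are the expansion of $\delta_h$ with a remainder of order $h^2$, its exact reduction to the circle problem, and the unbounded number of discrete local solutions.

## 2 General assumptions and notation

The domain $\Omega\subset\mathbb R^2$ is bounded, convex and of class $C^{1,1}$. The $a_{ij}$ are Lipschitz and uniformly elliptic, and $\alpha<\beta$. We write $(\cdot,\cdot)$ for the product in $L^2(\Omega)$, and $\|\cdot\|_p$ and $\|\cdot\|_{-1}$ for the norms in $L^p(\Omega)$ and $H^{-1}(\Omega)$. A function whose $L^2$-norm is $O(\varepsilon)$ is denoted by $O_2(\varepsilon)$. The constants $c,C>0$ do not depend on $h$, and $h$ is always sufficiently small. We use the assumptions of [2], with more smoothness of $L$.

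**A1** - The function $f$ is measurable in $x$ and $C^2$ in $y$, and $D_yf\ge0$. On each set $\Omega\times[-M,M]$, the functions $f$, $D_yf$, $D_{yy}f$ are bounded and uniformly Lipschitz in $y$.

**A2** - The function $L$ is measurable in $x$ and $C^2$ in $(y,u)$, and $D_{uu}L\ge m>0$. On each set $\overline\Omega\times[-M,M]^2$, $L$ and $D_yL$ are bounded, $D_uL$ is Lipschitz, and $D_{yy}L$, $D_{yu}L$, $D_{uu}L$ are of class $C^{1,1}$.

The adjoint state $\varphi_u\in H^1_0(\Omega)$ solves $A^*\varphi+D_yf(\cdot,y_u)\varphi=D_yL(\cdot,y_u,u)$. A control $\bar u\in U^{ad}$, with state $\bar y$ and adjoint state $\bar\varphi$, is *stationary* if

$$(\bar d,u-\bar u)\ge0\quad\forall u\in U^{ad},\qquad \bar d=\bar\varphi+D_uL(\cdot,\bar y,\bar u).$$

By [2, Sections 3 and 4], problem $(P)$ has a solution, and solutions are stationary. For a stationary $\bar u$, the functions $\bar y$ and $\bar\varphi$ are Lipschitz, the equation $\bar\varphi+D_uL(\cdot,\bar y,\bar s)=0$ defines a Lipschitz function $\bar s$, and $\bar u=\mathrm{Proj}_{[\alpha,\beta]}(\bar s)$. We fix such a control and put

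$$I=\{x\in\Omega\mid\alpha<\bar s(x)<\beta\},\qquad \Sigma=\{x\in\overline\Omega\mid \bar s(x)\in\{\alpha,\beta\}\}.$$

Let $G=(A+D_yf(\cdot,\bar y))^{-1}$ and

$$\nu=D_{uu}L(\cdot,\bar y,\bar u),\quad B=D_{yu}L(\cdot,\bar y,\bar u),\quad W=D_{yy}L(\cdot,\bar y,\bar u)-\bar\varphi D_{yy}f(\cdot,\bar y).$$

Then $J''(\bar u)v^2=(Hv,v)$, where

$$H=\nu+K,\qquad K=BG+G^*B+G^*WG. \tag{2.1}$$

The functions $\nu$ and $B$ are Lipschitz. By elliptic regularity, the symmetric operator $K$ is bounded from $H^{-1}$ to $H^1_0$, from $L^2$ to $L^\infty$, and from $L^\infty$ to $C^{0,1}$. Functions in $L^2(I)$ are extended by zero, and

$$\delta=\inf\{(Hv,v)\mid v\in L^2(I),\ \|v\|_2=1\}.$$

**A3** - $\Sigma$ is a nonempty subset of $\Omega$, $\bar s$ is $C^2$ near $\Sigma$, and $\nabla\bar s\ne0$ on $\Sigma$.

**A4** - $0<\delta<\min_{\overline\Omega}\nu$.

Under **A3** the critical cone is $L^2(I)$, and $\delta>0$ is the condition (SSC) of [2]; see Remark 12 there. If the upper bound in **A4** fails, then $\delta\ge m$, so coercivity is not in doubt. For pointwise estimates we shall also use:

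**A5** - The $a_{ij}$ are $C^\infty$ in $\Omega$, and $\bar y,\bar\varphi$ are $C^2$ near $\Sigma$.

Put $\Sigma_h=\{x\mid \mathrm{dist}(x,\Sigma)<C_0h\}$, where $C_0$ is a sufficiently large fixed constant. Assumption **A3** gives $|\Sigma_h|\le Ch$ and

$$\mathrm{dist}(\bar s(x),\{\alpha,\beta\})\ge c\,\mathrm{dist}(x,\Sigma)\qquad\forall x\in\overline\Omega. \tag{2.2}$$

The trace theorem on the level curves of $\bar s$ gives $\|\eta\|_{L^2(\Sigma_h)}\le Ch^{1/2}\|\eta\|_{H^1(\Omega)}$. By duality,

$$\|\xi\|_{-1}\le Ch^{1/2}\|\xi\|_2\le Ch\|\xi\|_\infty\qquad\text{if }\xi=0\text{ outside }\Sigma_h. \tag{2.3}$$

**Remark 1** *Our main example is posed on the unit disc:*

$$(E)\qquad\inf\int_\Omega\Big(\frac12u^2-\frac12y^2-y\Big)dx,\qquad -\Delta y=u,\quad y_{|\Gamma}=0,\quad -1\le u\le\frac18 .$$

*Let $S=(-\Delta)^{-1}$. Since $S1\le1/4$, its norm in $L^\infty$ and in $L^2$ is at most $1/4$. Thus $H=1-S^2$ is positive definite, and the solution is unique and radial. From $-\Delta\bar s=1+\bar y\ge3/4$ and $\bar s_{|\Gamma}=0$ we get $\bar s(0)\ge3/16$, and the radial derivative of $\bar s$ is negative for $x\neq0$. Hence $I=\{R<|x|<1\}$ for some $R\in(0,1)$, and $\delta=1-\|\chi_IS^2\chi_I\|$. Assumptions **A1**–**A5** hold.*

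## 3 Finite-element approximation of $(P)$

As in [2], $\mathcal T_h$ triangulates a convex polygon $\Omega_h$ whose boundary vertices lie on $\Gamma$, so that $|\Omega\setminus\Omega_h|\le Ch^2$. Each triangle $T$ has diameter at most $Ch$ and contains a disc of radius $ch$. Its barycentre is $x_T$.

Let $U_h$ be the space of piecewise constant functions on $\Omega_h$. Let $V_h$ consist of the continuous piecewise linear functions that vanish outside $\Omega_h$. The operator $\Pi_h$ takes mean values on the triangles and is the identity on $\Omega\setminus\Omega_h$. With the Galerkin state $y_h(u)\in V_h$, the discrete problem is

$$(P_h)\qquad \inf\ J_h(u)=\int_{\Omega_h}L(x,y_h(u),u)\,dx,\qquad u\in U_h,\quad\alpha\le u\le\beta .$$

Let $\varphi_h(u)\in V_h$ be the discrete adjoint state. We use the standard estimates of [2, Section 7]. For admissible $u$,

$$\|y_u-y_h(u)\|_2+h\|y_u-y_h(u)\|_\infty\le Ch^2,\qquad \|\varphi_u-\varphi_h(u)\|_2+h\|\varphi_u-\varphi_h(u)\|_\infty\le Ch^2. \tag{3.1}$$

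If $0\le a_o\le M$, the Galerkin approximation $z_h$ of $z=(A+a_o)^{-1}g$ satisfies

$$\|z-z_h\|_2+h\|z-z_h\|_\infty\le Ch^2\|g\|_2. \tag{3.2}$$

In Sections 4–6, $\bar u_h$ is a stationary point of $(P_h)$, extended by $\bar u$ to $\Omega\setminus\Omega_h$, such that

$$\|\bar u_h-\bar u\|_\infty\le Ch. \tag{3.3}$$

By [2, Theorem 10], this holds whenever solutions of $(P_h)$ converge to a solution $\bar u$ satisfying (SSC). In particular it holds for $(E)$.

Write $\bar y_h=y_h(\bar u_h)$, $\bar\varphi_h=\varphi_h(\bar u_h)$ and $\bar d_h=\bar\varphi_h+D_uL(\cdot,\bar y_h,\bar u_h)$. Stationarity means that $\bar u_{h|T}=\alpha$ if $\int_T\bar d_h>0$, and $\bar u_{h|T}=\beta$ if $\int_T\bar d_h<0$. Equivalently [2, Theorem 6],

$$\bar u_{h|T}=\mathrm{Proj}_{[\alpha,\beta]}(s_T),\qquad\text{where }\int_T\big(\bar\varphi_h+D_uL(x,\bar y_h,s_T)\big)dx=0. \tag{3.4}$$

Let $I_h$ be the union of the triangles with $\alpha<\bar u_{h|T}<\beta$. For measurable $Z\subset\Omega_h$ we define

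$$\delta_h(Z)=\min\{J_h''(\bar u_h)v^2\mid v\in\chi_ZU_h,\ \|v\|_2=1\},\qquad \delta_h=\delta_h(I_h).$$

For such $v$ we have $J_h''(\bar u_h)v^2=(H_hv,v)$. Here $H_h$ is formed as in (2.1), with coefficients $\nu_h,B_h,W_h$ evaluated at $(\bar y_h,\bar u_h,\bar\varphi_h)$, and with the Galerkin solution operator $G_h$ of $A+D_yf(\cdot,\bar y_h)$.

## 4 Characterization of the discrete inactive set

The first lemma adapts the superconvergence result of [15] to our integrand.

**Lemma 1** *Suppose that **A1**–**A3** and (3.3) hold, and that $\delta>0$. Then $I_h$ and $I$ coincide on every triangle that is not contained in $\Sigma_h$. Moreover, $e=\bar u_h-\bar u$ satisfies*

$$\|e\|_{-1}+\|\bar y_h-\bar y\|_2+\|\bar\varphi_h-\bar\varphi\|_2\le Ch^2,\qquad \Big|\int_Ige\,dx\Big|\le Ch^2\|g\|_{C^{0,1}} \tag{4.1}$$

*for all Lipschitz functions $g$.*

*Proof.* Taylor expansion of the state and adjoint equations, together with (3.1) and (3.3), gives

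$$\bar y_h-\bar y=Ge+O_2(h^2),\quad \bar\varphi_h-\bar\varphi=G^*(B+WG)e+O_2(h^2),\quad \bar d_h-\bar d=He+O_2(h^2). \tag{4.2}$$

The three left-hand sides are $O(h)$ in $L^\infty(\Omega)$.

Let $T\not\subset\Sigma_h$. Since $C_0$ is large, (2.2) leaves two possibilities.

- $T\subset I$, and on $T$ the distance of $\bar u$ from $\alpha$ and $\beta$ exceeds $\|e\|_\infty$. Then $T\subset I_h$, $\bar d=0$ on $T$, and $\int_T\bar d_h=0$.
- $T\cap I=\emptyset$, and $|\bar d|\ge m\,\mathrm{dist}(\bar s,\{\alpha,\beta\})>\|\bar d_h-\bar d\|_\infty$ on $T$. Then $\bar u_h=\bar u\in\{\alpha,\beta\}$ on $T$.

This proves the first assertion.

Split $e=e_0+e_1+e_2$. Here $e_0=\Pi_h\bar u-\bar u$, and $e_1$ is the restriction of $\bar u_h-\Pi_h\bar u$ to the triangles of the first kind. The function $e_0$ is $O(h)$ and has mean zero on each triangle. The function $e_2$ is $O(h)$ and vanishes outside $\Sigma_h$. Poincaré's inequality and (2.3) give

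$$\|e_0\|_{-1}+\|e_2\|_{-1}+\|e_2\|_1\le Ch^2 .$$

Since $(\bar d_h-\bar d,e_1)=0$, (4.2) yields $|(He,e_1)|\le Ch^2\|e_1\|_2$. Furthermore, $(\nu e_2,e_1)=0$ and $(\nu e_0,e_1)=((\nu-\Pi_h\nu)e_0,e_1)$. As $e_1\in L^2(I)$, we obtain

$$\delta\|e_1\|_2^2\le(He,e_1)-(\nu e_0,e_1)-(K(e_0+e_2),e_1)\le Ch^2\|e_1\|_2 .$$

Thus $\|e_1\|_2\le Ch^2$, and the first estimate in (4.1) follows from (4.2).

For the second estimate only $e_0$ remains to be considered. On triangles that miss $\Sigma$, the function $\chi_Ig$ differs from a constant by $O(h)\|g\|_{C^{0,1}}$. The other triangles have total area $O(h)$. □

The next lemma says that the barycentre decides whether a triangle is inactive, unless it is very close to $\Sigma$.

**Lemma 2** *Under the assumptions of Lemma 1,*

$$\sum_{T\subset\Sigma_h}|T|\,|s_T-\bar s(x_T)|^2\le Ch^4. \tag{4.3}$$

*If **A5** also holds, then in a fixed neighbourhood of $\Sigma$, and for $T\subset\Sigma_h$,*

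$$|\bar y_h-\bar y|+|\bar\varphi_h-\bar\varphi|\le Ch^2|\log h|,\qquad |s_T-\bar s(x_T)|\le Ch^2|\log h|. \tag{4.4}$$

*Proof.* Let $T\subset\Sigma_h$ and $t=\bar s(x_T)$. On $T$ we have

$$\bar\varphi+D_uL(x,\bar y,t)=D_uL(x,\bar y,t)-D_uL(x,\bar y,\bar s)=D_{uu}L(x_T,\bar y(x_T),t)(t-\bar s)+O(h^2).$$

The mean value of the right-hand side is $O(h^2)$, because $\bar s$ is $C^2$ on $T$. From (3.4) and $D_{uu}L\ge m$ it follows that

$$|s_T-\bar s(x_T)|\le Ch^2+\frac C{|T|}\int_T\big(|\bar y_h-\bar y|+|\bar\varphi_h-\bar\varphi|\big)dx .$$

This gives (4.3), and it reduces (4.4) to its first estimate.

Let $R_h\bar y$ be the Ritz projection of $\bar y$ for $A$. The interior estimate of Schatz and Wahlbin [19] states that, for $\Omega_0\Subset\Omega_1\Subset\Omega$,

$$\|\bar y-R_h\bar y\|_{L^\infty(\Omega_0)}\le C\big(h^2|\log h|\,\|\bar y\|_{W^{2,\infty}(\Omega_1)}+\|\bar y-R_h\bar y\|_2\big).$$

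The function $\bar y_h-R_h\bar y$ solves the Galerkin equation for $A$ with right-hand side $e+O_2(h^2)$. By (4.1), its $H^1$-norm is $O(h^2)$. The discrete Sobolev inequality $\|\eta_h\|_\infty\le C|\log h|^{1/2}\|\eta_h\|_{H^1}$ on $V_h$ (see [5]) completes the estimate for the state. The adjoint state is treated in the same way, with $A^*$ and the right-hand side $Be+O_2(h^2)$. □

## 5 Error-estimates for the coercivity constant

On $L^2(I)$, the operator $\chi_IH$ is a compact perturbation of the multiplication by $\nu$. Under **A4**, the number $\delta$ is therefore an isolated eigenvalue with a finite dimensional eigenspace $\mathcal N$. For $v\in\mathcal N$ put

$$w_v=-(\nu-\delta)^{-1}Kv\qquad\text{in }\Omega. \tag{5.1}$$

Then $v=\chi_Iw_v$. The mapping properties of $K$ show first that $v$ is bounded, and then that $\|w_v\|_{C^{0,1}}\le C\|v\|_2$.

The main term in the next result is that of classical first order perturbation theory [11]. The point is the size of the remainder, since $H_h-H$ is only known to be $O(h)$, and $\chi_Z-\chi_I$ to be $O_2(h^{1/2})$.

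**Proposition 1** *Suppose that **A1**–**A4** and (3.3) hold. Let $Z\subset\Omega_h$ be measurable and coincide with $I$ in $\Omega_h\setminus\Sigma_h$. Then, uniformly in $Z$,*

$$\delta_h(Z)=\delta+\min_{v\in\mathcal N,\ \|v\|_2=1}q_Z(v)+O(h^2),\qquad q_Z(v)=\int_\Omega(\chi_I-\chi_Z)(\nu-\delta)w_v^2\,dx .$$

*Proof.* Put $Q=H-\delta$ and $Q_h=H_h-\delta$. Let $\Pi_Z$ be the orthogonal projection onto $X=\chi_ZU_h$.

The coefficients $\nu_h,B_h,W_h$ differ from $\nu,B,W$ by $O(h)$ in $L^\infty(\Omega)$. By (4.1), $D_yf(\cdot,\bar y_h)-D_yf(\cdot,\bar y)=O_2(h^2)$, and $G$ maps $L^2$ to $L^\infty$. With (3.2), we get for the operator norms in $L^2(\Omega)$

$$\|G_h-G\|\le Ch^2,\qquad\|H_h-H\|\le Ch. \tag{5.2}$$

*Step 1. Approximate eigenfunctions.* Let $v\in\mathcal N$ with $\|v\|_2=1$, and set

$$w=w_v,\qquad \tilde v=\Pi_Zw,\qquad \xi=(\chi_Z-\chi_I)w,\qquad r=\tilde v-\chi_Zw .$$

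Then $\tilde v=v+\xi+r$. The function $r$ vanishes outside $Z$, and $\|r\|_\infty\le Ch$. From (2.3) and $|\Omega\setminus\Omega_h|\le Ch^2$ we get $\|\xi\|_1+\|\xi\|_{-1}\le Ch$. In particular,

$$\|\tilde v-v\|_2\le Ch^{1/2},\qquad \|\tilde v\|_2^2=1+O(h). \tag{5.3}$$

By (5.1), $Q(\chi_Zw)=K\xi$ on $Z$, and $K\xi=O_2(h)$. Together with (5.2) this gives

$$\|\Pi_ZQ_h\tilde v\|_2\le Ch. \tag{5.4}$$

Since $|(K\xi,\xi)|\le C\|\xi\|_{-1}^2$, it also gives

$$(Q\tilde v,\tilde v)=(K\xi,v+\xi)+2(K\xi,r)+(Qr,r)=(\xi,Kv)+O(h^2)=q_Z(v)+O(h^2).$$

*Step 2. Passage from $Q$ to $Q_h$.* In $((H_h-H)\tilde v,\tilde v)$ we first replace $G_h$ by $G$, at a cost $O(h^2)$. Each remaining term contains a difference of coefficients, which is $O(h)$ in $L^\infty(\Omega)$. Moreover, $v$ and $\tilde v$ are bounded and $\|\tilde v-v\|_1+\|G(\tilde v-v)\|_2\le Ch$. Hence

$$((H_h-H)\tilde v,\tilde v)=\int_\Omega\big((\nu_h-\nu)v^2+2(B_h-B)v\,Gv+(W_h-W)(Gv)^2\big)dx+O(h^2).$$

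By **A1**, **A2** and (4.1), each difference of coefficients equals a fixed Lipschitz function times $e$, up to $O_2(h^2)$. The integral is therefore $\int_Ig_1e+\int_\Omega g_2e+O(h^2)$, where $g_1$ is bounded in $C^{0,1}$ and $g_2$ in $H_0^1$. Using (4.1) again, we conclude that

$$(Q_h\tilde v,\tilde v)=q_Z(v)+O(h^2). \tag{5.5}$$

From now on $v\mapsto\tilde v$ is extended linearly to $\mathcal N$.

*Step 3. Coercivity on the complement.* Let $g\in X$ be orthogonal to all $\tilde v$. Write $g=g_1+g_2$ with $g_1=\chi_Ig$. As $g_2$ vanishes outside $\Sigma_h$, (2.3) and **A4** give

$$(Qg,g)\ge(Qg_1,g_1)+c\|g_2\|_2^2-Ch^{1/2}\|g\|_2^2 .$$

For $v\in\mathcal N$ we have $|(g_1,v)|=|(g,v-\tilde v)|\le Ch^{1/2}\|g\|_2\|v\|_2$. Since $\delta$ is an isolated eigenvalue, it follows that $(Qg_1,g_1)\ge c\|g_1\|_2^2-Ch\|g\|_2^2$. With (5.2),

$$(Q_hg,g)\ge c\|g\|_2^2. \tag{5.6}$$

*Step 4. Conclusion.* Let $q_*$ be the minimum in the statement, so that $q_*=O(h)$. Testing with $\tilde v$ for a minimizing $v$, and using (5.3) and (5.5), we get $\delta_h(Z)-\delta\le q_*+Ch^2$.

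Conversely, each element of $X$ is an orthogonal sum $\tilde v+g$ with $g$ as in Step 3. From (5.3)–(5.6) and Young's inequality,

$$
\begin{aligned}
(Q_h(\tilde v+g),\tilde v+g)&\ge(q_*-Ch^2)\|v\|_2^2-Ch\|v\|_2\|g\|_2+c\|g\|_2^2\\
&\ge(q_*-C'h^2)\big(\|\tilde v\|_2^2+\|g\|_2^2\big).\qquad\square
\end{aligned}
$$

By Lemma 1, we may take $Z=I_h$. This gives the following theorem.

**Theorem 1** *Suppose that **A1**–**A4** and (3.3) hold. Then*

$$\delta_h-\delta=\min_{v\in\mathcal N,\ \|v\|_2=1}\int_\Omega(\chi_I-\chi_{I_h})(\nu-\delta)w_v^2\,dx+O(h^2).$$

*In particular, $|\delta_h-\delta|\le Ch$.*

The leading term can be removed without solving $(P_h)$ again. Define $\tilde s_h$ pointwise by $\bar\varphi_h+D_uL(\cdot,\bar y_h,\tilde s_h)=0$, and let $\tilde I_h=\{x\in\Omega_h\mid\alpha<\tilde s_h(x)<\beta\}$.

**Theorem 2** *Suppose that **A1**–**A5** and (3.3) hold. Then $|\delta_h(\tilde I_h)-\delta|\le Ch^2|\log h|$.*

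*Proof.* We have $|\tilde s_h-\bar s|\le C(|\bar y_h-\bar y|+|\bar\varphi_h-\bar\varphi|)$. This is $O(h)$ in $\Omega$, and $O(h^2|\log h|)$ near $\Sigma$ by (4.4). By (2.2), the sets $\tilde I_h$ and $I\cap\Omega_h$ differ only within distance $Ch^2|\log h|$ of $\Sigma$. Now apply Proposition 1. □

## 6 Uniform meshes and the circle problem

Let $\mathcal S$ be the triangulation of the plane obtained by cutting the squares of $\mathbb Z^2$ along their diagonals of direction $(1,1)$. Its barycentres form the set $\mathbb Z^2\pm b$, where $b=(1/3,2/3)$.

For small $|\eta|$ let $I^\eta=\{\alpha+\eta<\bar s<\beta-\eta\}$. Denote by $\hat I_h^\eta$ the union of the triangles with $x_T\in I^\eta$.

**Lemma 3** *Suppose that **A3** holds, that the curvature of $\Sigma$ vanishes nowhere, and that $\mathcal T_h$ is a translate of $h\mathcal S$ in a fixed neighbourhood of $\Sigma$. Then, uniformly for small $|\eta|$,*

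$$\Big|\int_{\Omega_h}(\chi_{\hat I_h^\eta}-\chi_{I^\eta})\rho\,dx\Big|\le Ch^{4/3}\|\rho\|_{C^{0,1}}.$$

*Proof.* Let $\|\rho\|_{C^{0,1}}\le1$, and translate the mesh so that the origin is a vertex. The triangulation $\mathcal S$ is invariant under $x\mapsto-x$ and under exchange of the coordinates. Using a partition of unity, we may thus suppose that $\rho$ is supported inside a rectangle in which $I^\eta=\{x_2<g(x_1)\}$, with $|g'|\le C$ and $c\le|g''|\le C$.

In the column $jh<x_1<(j+1)h$, the integrand is supported within distance $Ch$ of $(jh,g(jh))$. We replace $\rho$ there by its value $\rho_j$ at this point. The total error is $O(h^2)$, and $\sum_j|\rho_{j+1}-\rho_j|\le C$.

Let $\psi(t)=t-\lfloor t\rfloor-1/2$, and let $(b_1,b_2)$ be $(1/3,2/3)$ or $(2/3,1/3)$. Put $g_j=g((j+b_1)h)$, and fix a row $i_0$ below the graph. The number of barycentres $h(j+b_1,i+b_2)$ with $i\ge i_0$ below the graph is

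$$g_j/h-i_0+(1/2-b_2)+\psi(b_2-g_j/h).$$

Multiply by $h^2/2$ and add over the two choices of $(b_1,b_2)$. The terms $1/2-b_2$ cancel, and the terms $g_j/h-i_0$ give the area below the graph up to $O(h^3)$. The integral therefore equals

$$\frac{h^2}2\sum_{(b_1,b_2)}\sum_j\rho_j\,\psi\big(b_2-g((j+b_1)h)/h\big)+O(h^2).$$

Van der Corput's theorem (see [12]) states that, if $F\in C^2[t_1,t_2]$ and $\lambda\le|F''|\le C\lambda$ with $0<\lambda\le1$, then

$$\Big|\sum_{t_1<j\le t_2}\psi(F(j))\Big|\le C'\big((t_2-t_1)\lambda^{1/3}+\lambda^{-1/2}\big).$$

Here $\lambda=ch$ and $t_2-t_1\le C/h$, so all partial sums of the values of $\psi$ are $O(h^{-2/3})$. Summation by parts ends the proof. □

**Theorem 3** *Suppose that **A1**–**A4**, (3.3) and the assumptions of Lemma 3 hold. Then $|\delta_h-\delta|\le Ch^{4/3}$.*

*Proof.* Let $\eta=h^{4/3}$. A triangle that belongs to exactly one of $I_h$ and $\hat I_h^0$ lies in $\Sigma_h$. It either satisfies $|s_T-\bar s(x_T)|\ge\eta$ or lies in $\hat I_h^{-\eta}\setminus\hat I_h^\eta$. By (4.3), and by Lemma 3 with $\rho=1$, these triangles have total area at most

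$$Ch^4\eta^{-2}+C(\eta+h^{4/3})\le Ch^{4/3}.$$

We may thus replace $I_h$ by $\hat I_h^0$ in Theorem 1, and apply Lemma 3 with $\rho=(\nu-\delta)w_v^2$. □

We return to the example $(E)$. Let $\mathcal S'$ coincide with $\mathcal S$ in the upper half-plane, and with the image of $\mathcal S$ under $(x_1,x_2)\mapsto(x_1+x_2,x_2)$ in the lower half-plane. This is a conforming triangulation with vertex set $\mathbb Z^2$. Put

$$N(r)=\#\{k\in\mathbb Z^2:|k|\le r\},\qquad\mathcal E(r)=N(r)-\pi r^2 .$$

Hardy [8] proved that $\mathcal E(r)$ is not $O(r^{1/2})$. Hardy's conjecture asserts that $\mathcal E(r)=O(r^{1/2+\varepsilon})$ for every $\varepsilon>0$; see [4]. Huxley [10] proved $\mathcal E(r)=O(r^{131/208+\varepsilon})$, and the preprints [14] and [6] contain later bounds.

**Theorem 4** *For the problem $(E)$ there is a constant $c_0>0$ with the following properties.*

*(i) Let the vertices of $\mathcal T_h$ lie on circles centred at the origin, each triangle joining two consecutive circles, and let two consecutive radii be $R-h/6$ and $R+5h/6$. Then*

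$$\delta_h-\delta=-\frac{\pi}{3}c_0Rh+O(h^2).$$

*(ii) For every small real $h>0$, let $\mathcal T_h$ coincide with $h\mathcal S'$ in a fixed disc $\{|x|<R'\}$, where $R<R'<1$. Then, for every $\varepsilon>0$,*

$$\delta_h-\delta=\frac{c_0}8h^2\Big(\mathcal E\Big(\frac{3R}h\Big)-\mathcal E\Big(\frac Rh\Big)\Big)+O(h^{2-\varepsilon}). \tag{6.1}$$

*For $0<\theta\le1$, the estimate $\delta_h-\delta=O(h^{2-\theta})$ holds if and only if $\mathcal E(r)=O(r^\theta)$. In particular, $\delta_h-\delta$ is $O(h^{285/208-\varepsilon})$ and is not $O(h^{3/2})$. It is $O(h^{3/2-\varepsilon})$ for all $\varepsilon>0$ if and only if Hardy's conjecture is true.*

*Proof. Step 1.* On $L^2(I)$ the compact operator $\chi_IS^2$ has a positive kernel. Its largest eigenvalue $1-\delta$ is therefore simple, with a positive and radial normalized eigenfunction $v$. The function $w_v=S^2v/(1-\delta)$ is radial and positive in $\Omega$. Let $c_0$ be the value of $(1-\delta)w_v^2$ on $|x|=R$. This weight equals $c_0+O(h)$ in $\Sigma_h$, so Theorem 1 gives

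$$\delta_h-\delta=c_0\big(|\Omega_h\setminus I_h|-\pi R^2\big)+O(h^2). \tag{6.2}$$

By Lemma 1 and (4.4), a triangle is active if and only if $|x_T|\le R$, except possibly when

$$\big||x_T|-R\big|\le Ch^2|\log h|. \tag{6.3}$$

*Step 2.* In case (i), consider the polygon formed by the vertices on the circle of radius $R-h/6$. The triangles inside it have $|x_T|\le R-h/6$. The others have $|x_T|\ge R+h/6-Ch^2$. The active set is thus this polygon, whose area is $\pi R^2-\pi Rh/3+O(h^2)$. This proves (i).

*Step 3.* In case (ii), the barycentres in the disc are the points $hk/3$, $k\in\mathbb Z^2$, with

$$k\equiv\pm(1,2)\pmod 3,\ \ k_2>0,\qquad\text{or}\qquad k\equiv\pm(0,2)\pmod 3,\ \ k_2<0 .$$

Under rotation by $\pi/2$, the eight nonzero residue classes modulo $3$ form two orbits of length four, those of $(1,2)$ and of $(0,2)$. Let $n_1$ and $n_2$ count the points with $|k|\le3r$ in the classes $(1,2)$ and $(0,2)$, where $r=R/h$. Then $4(n_1+n_2)=N(3r)-N(r)$. By the symmetry $k\mapsto-k$, exactly $n_1+n_2$ triangles have $|x_T|\le R$. Their area is

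$$\frac{h^2}8\big(N(3r)-N(r)\big)=\pi R^2+\frac{h^2}8\big(\mathcal E(3r)-\mathcal E(r)\big).$$

Condition (6.3) implies $\big||k|^2-9r^2\big|\le C|\log h|$. An integer $n$ has $O(n^\varepsilon)$ representations as a sum of two squares, so there are only $O(h^{-\varepsilon})$ exceptional triangles. Now (6.1) follows from (6.2).

*Step 4.* By (6.1), $\delta_h-\delta=O(h^{2-\theta})$ is equivalent to $\mathcal E(3r)-\mathcal E(r)=O(r^\theta)$. Summing the latter estimate over $r/3,r/9,\dots$ gives $\mathcal E(r)=O(r^\theta)$. The converse is immediate. □

## 7 The number of local solutions of $(P_h)$

We now drop **A4** and (3.3). Let $\Omega$ be the unit disc, $A=-\Delta$, $f=0$ and $\beta=-\alpha=1$. Let $S_h$ be the Galerkin approximation of $S=(-\Delta)^{-1}$. By (3.2) and duality, $S$ and $S_h$ are uniformly bounded from $L^2$ to $L^\infty$ and from $L^1$ to $L^2$. The meshes satisfy:

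**(M)** - $1/h$ is a multiple of $3$, and $\mathcal T_h$ is invariant under $x\mapsto-x$ and coincides with $h\mathcal S$ in $\{|x|<3/4\}$.

### 7.1 A problem with one stationary point

Choose a smooth radial function $\omega\ge0$ supported inside the ring $\mathcal R=\{3/4\le|x|\le7/8\}$. The function $p=S\omega$ is constant for $|x|\le3/4$, and we normalize this constant to $1$. Then $0<p\le1$ in $\Omega$.

Let $x_0=(1/3,0)$ and $a_0=1/36$. Choose a smooth odd function $u_d$, supported in $\{|x|<2/3\}$, such that

$$u_d(x)=1+a_0-|x-x_0|^2\quad\text{for }|x-x_0|\le1/4,$$

and $|u_d|\le29/30$ outside the two discs $|x\mp x_0|\le1/4$. Put

$$\mathcal P(q)=\mathrm{Proj}_{[-1,1]}(u_d+q),\qquad \mathcal P_h(q)=\mathrm{Proj}_{[-1,1]}(\Pi_h(u_d+q)),$$

and $u_t=\mathcal P(tp)$, $y_t=Su_t$ for $t\in\mathbb R$. For $|t|\le t_0=1/50$ we have

$$u_t=u_d+tp-(a_0+t-|x-x_0|^2)^++(a_0-t-|x+x_0|^2)^+. \tag{7.1}$$

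For these $t$ and for $x\in\mathcal R$, the mean value property of the Green function shows that $y_t(x)$ is a polynomial in $t$ with smooth coefficients. Moreover, $D_ty_t=S(\chi_{\{|u_t|<1\}}p)>0$.

Take a smooth, odd, nondecreasing function $\phi$ with $|\phi|\le t_0$ and $\phi(t)=t$ for $|t|\le t_0/2$. On $\mathcal R\times\mathbb R$ set

$$Y(x,t)=y_{\phi(t)}(x)+\kappa t^5,\qquad\kappa=(2/t_0)^5 .$$

Then $D_tY>0$. Since $|y_t|\le1/4$ for all $t$,

$$t\,(Y(x,t)-y_t(x))>0\qquad\forall t\ne0. \tag{7.2}$$

Let $\tau(x,\cdot)$ be the inverse of $Y(x,\cdot)$, and define

$$L(x,y,u)=\frac12(u-u_d(x))^2-\omega(x)\int_0^y\tau(x,s)\,ds. \tag{7.3}$$

This function is $C^\infty$ on $\overline\Omega\times\mathbb R^2$ and satisfies **A2**. A control $u$ is stationary if and only if $u=\mathcal P(S(\omega\,\tau(\cdot,Su)))$.

Since $\tau(\cdot,y_0)=0$, the odd function $\bar u=u_0$ is stationary, with $\bar s=u_d$. The set $\Sigma$ consists of two circles, and **A3** holds. Put $z=S(\chi_Ip)$, which equals $D_tY(\cdot,0)$ on $\mathcal R$. Then

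$$J''(\bar u)(\chi_Ip)^2=\int_Ip^2\,dx-(z,\omega)=0. \tag{7.4}$$

The next proof is the classical sweeping argument based on the maximum principle.

**Lemma 4** *Let $\mu\in\mathbb R$ and $u=\mathcal P(S(\omega\sigma))$, where $\sigma=\tau(\cdot,Su)+\mu$. If $\mu=0$ or $(u,p)=0$, then $u=\bar u$ and $\mu=0$.*

*Proof.* Let $\mu\ge0$, and let $\sigma$ attain its minimum $t$ over $\mathcal R$ at $x$. Then $S(\omega\sigma)\ge tp$, so $u\ge u_t$, and

$$Y(x,t)\ge Y(x,t-\mu)=Su(x)\ge y_t(x).$$

By (7.2), $t\ge0$, and hence $u\ge\bar u$. Likewise, $\mu\le0$ implies $u\le\bar u$. This settles the case $\mu=0$.

If $(u,p)=0=(\bar u,p)$, either inequality forces $u=\bar u$. Then $\sigma=\mu$ and $u_\mu=u_0$, so $\mu=0$. □

### 7.2 A lattice sum

The mean value of $|x-x_T|^2$ over a triangle of $h\mathcal S$ is $h^2/9$. Accordingly we put $a_h=a_0-h^2/9$ and

$$M_h(a)=\sum_{T\in h\mathcal S}|T|\,(a-|x_T|^2)^+-\frac\pi2a^2,\qquad\Psi_h(t)=M_h(a_h-t)-M_h(a_h+t).$$

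**Lemma 5** *There are $c_1,\ell,\eta_0>0$ such that every interval of length $\ell h$ in $[0,\eta_0h^{1/2}]$ contains a point where $\Psi_h\ge c_1h^{5/2}$ and a point where $\Psi_h\le-c_1h^{5/2}$.*

*Proof.* The Fourier transform of $(a-|x|^2)^+$ is $a\,\mathrm J_2(2\pi\sqrt a|\xi|)/(\pi|\xi|^2)$. The Bessel function satisfies $\mathrm J_2(s)=\sqrt{2/(\pi s)}\cos(s-5\pi/4)+O(s^{-3/2})$. Poisson summation over $h(\mathbb Z^2\pm b)$ gives, uniformly for $a$ near $a_0$,

$$M_h(a)=\frac{a^{3/4}h^{5/2}}{\pi^2}\sum_{k\in\mathbb Z^2\setminus\{0\}}\frac{\cos(2\pi k\cdot b)}{|k|^{5/2}}\cos\Big(\frac{2\pi|k|\sqrt a}h-\frac{5\pi}4\Big)+O(h^{7/2}).$$

Let $r=\sqrt{a_h}$, $\vartheta=2\pi r/h$ and $|t|\le h^{1/2}$. We have $\sqrt{a_h\pm t}=r\pm t/(2r)+O(t^2)$ and

$$\sum_{k\ne0}|k|^{-5/2}\min(1,|k|t^2/h)\le C|t|h^{-1/2}.$$

It follows that

$$\Psi_h(t)=\frac{2r^{3/2}h^{5/2}}{\pi^2}\,\Phi\Big(\frac t{2rh}\Big)+O(h^2|t|+h^{7/2}), \tag{7.5}$$

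where

$$\Phi(s)=\sum_{k\ne0}\frac{\cos(2\pi k\cdot b)}{|k|^{5/2}}\sin\Big(|k|\vartheta-\frac{5\pi}4\Big)\sin(2\pi|k|s).$$

The coefficients of $\sin2\pi s$ and $\sin4\pi s$ in $\Phi$ are $-2\sin(\vartheta-5\pi/4)$ and $-2^{-3/2}\sin(2\vartheta-5\pi/4)$. They have no common zero. So one of them has modulus at least $c_2$, where $c_2>0$ is independent of $\vartheta$.

The series converges absolutely, uniformly in $\vartheta$. Its frequencies $|k|$ are at least $1$, and the frequencies $1$ and $2$ are separated from all others. On an interval of length $\Lambda$, the mean of $\Phi$ is therefore $O(1/\Lambda)$. Testing with the appropriate sine shows that the mean of $|\Phi|$ is at least $c_2/2-O(1/\Lambda)$. For a fixed large $\Lambda$, both $\Phi^+$ and $\Phi^-$ then have mean at least $c_2/8$. The assertion follows from (7.5) if $\eta_0$ is small. □

**Remark 2** *The shear in $\mathcal S'$ is not the cause of the slow convergence in Theorem 4. Suppose that $(E)$ had $\delta_h-\delta=o(h^{3/2})$ with $\mathcal S$ in place of $\mathcal S'$. Then (6.2), (6.3) and scaling would give $M_h'(a)=o(h^{3/2})$ uniformly for almost all $a$ near $a_0$. This contradicts Lemma 5.*

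### 7.3 The discrete problem

We shall minimize $J_h$ under an additional constraint on $(S_hu,\omega)$. The next lemma computes its multiplier.

**Lemma 6** *Suppose that **(M)** holds. Let $|t|\le h^{1/2}$, and let $u$ and $\mu\in\mathbb R$ satisfy*

$$u=\mathcal P_h(S_h(\omega\sigma)),\qquad\sigma=\tau(\cdot,S_hu)+\mu,\qquad(S_hu,\omega)=(Y(\cdot,t),\omega). \tag{7.6}$$

*Then, uniformly in $t$, $u$ and $\mu$,*

$$\mu\,(z,\omega)=-\Psi_h(t)+O(h^2|t|+h^3).$$

*Proof.* Let $\|\cdot\|_\omega$ be the norm of $L^2(\omega\,dx)$. On $\mathcal R$ define $\zeta=S_hu-Y(\cdot,t)$ and $g=\sigma-t$. Put

$$X=\|g\|_\omega+|\mu|,\qquad\gamma=h+|t|+\|\zeta\|_{L^\infty(\mathcal R)}+X .$$

*Step 1. We show that $\gamma\to0$ uniformly as $h\to0$.* Take any sequence of solutions of (7.6) with $h\to0$. The last equation gives $(u,p)\to(\bar u,p)=0$. The multipliers are bounded, since otherwise a subsequence of the controls would tend pointwise to $1$ or to $-1$.

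Along a subsequence, $\mu$ converges and $u$ converges weakly\*. Then $S_hu$ converges uniformly, and by (7.6) so do $\sigma$ and $u$. Lemma 4 shows that the limits of $u$ and $\mu$ are $\bar u$ and $0$. This proves the claim.

*Step 2. Linearization.* We have

$$\zeta=Y(\cdot,t+g-\mu)-Y(\cdot,t)=(z+O(\gamma))(g-\mu). \tag{7.7}$$

Let $v=\mathcal P_h(tp)$ and

$$q=S_h(\omega\sigma)-tp=t(S_h-S)\omega+S_h(\omega g).$$

Then $\|q\|_\infty\le C(h+X)$. We can write $u-v=\chi\,\Pi_hq$ with $0\le\chi\le1$. By (2.2), we may take $\chi=\chi_I$ outside a set of measure $O(\gamma)$. Consequently

$$\|u-v-\chi_IS(\omega g)\|_1\le C(h^2|t|+\gamma X).$$

Put $F=S_hv-Su_t$, so that $\zeta+\kappa t^5=S_h(u-v)+F$. Using (7.7) and $|t|^5\le h^2|t|$, we arrive at

$$\mathcal Lg:=zg-S\chi_IS(\omega g)=\mu z+F+r,\qquad\|r\|_\omega\le C(h^2|t|+\gamma X). \tag{7.8}$$

*Step 3. The term $F$.* The function $v-\Pi_hu_t$ is $O(h)$ and vanishes outside the triangles that meet the two switching circles of $u_t$. Its $L^1$-norm is thus $O(h^2)$. Since also $\|\Pi_hu_t-u_t\|_{-1}\le Ch^2$, we get $\|F\|_2\le Ch^2$. Next,

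$$(F,\omega)=(v,(S_h-S)\omega)+(v-u_t,p).$$

By **(M)**, $(S_h-S)\omega$ is even and $\mathcal P_h(0)$ is odd. As $|v-\mathcal P_h(0)|\le|t|$, the first term is $O(h^2|t|)$.

For the second term, note that on each triangle

$$v=\Pi_h(u_d+tp)-(a_h+t-|x_T-x_0|^2)^++(a_h-t-|x_T+x_0|^2)^+ .$$

We subtract (7.1) and integrate against $p$. By parity $(\Pi_hu_d-u_d,p)=0$, and $(\Pi_hp-p,p)=O(h^2)$. The points $\pm x_0$ are vertices, and $p=1$ on the supports of the positive parts. These parts therefore contribute exactly $\Psi_h(t)+2\pi h^2t/9$. Thus

$$(F,\omega)=\Psi_h(t)+O(h^2|t|). \tag{7.9}$$

*Step 4. Conclusion.* The kernel $k(x,x')$ of $S\chi_IS$ is symmetric and has a positive lower bound on $\mathcal R\times\mathcal R$. Moreover, $z=S\chi_IS\omega$. Hence $\mathcal L$ is symmetric in $L^2(\omega\,dx)$, $\mathcal L1=0$, and

$$(\mathcal Lg,\omega g)=\frac12\iint k(x,x')\,(g(x)-g(x'))^2\,\omega(x)\omega(x')\,dx\,dx'\ge c\|g-\hat g\|_\omega^2,$$

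where $\hat g$ is the mean of $g$ with weight $\omega$. Testing (7.8) with $1$ in $L^2(\omega\,dx)$ gives

$$\mu\,(z,\omega)=-(F,\omega)-(r,\omega), \tag{7.10}$$

so $|\mu|\le C(h^2+\gamma X)$. Testing with $g-\hat g$ gives the same bound for $\|g-\hat g\|_\omega$. It also holds for $|\hat g|$, by (7.7) and $(\zeta,\omega)=0$. In view of Step 1, $X\le Ch^2$.

It follows that $\|u-u_t\|_\infty\le Ch$, and hence $\|\zeta\|_{L^\infty(\mathcal R)}\le Ch$. Therefore $\gamma\le C(h+|t|)$ and $\|r\|_\omega\le C(h^2|t|+h^3)$. The assertion follows from (7.9) and (7.10). □

**Theorem 5** *Let $(P)$ be the problem on the unit disc with the smooth integrand (7.3). It has exactly one stationary point $\bar u$. This is its global solution, it satisfies **A3**, and $\delta=0$. For all sufficiently fine meshes satisfying **(M)**, the problem $(P_h)$ has at least $ch^{-1/2}$ local solutions. They lie in different connected components of its set of stationary points.*

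*Proof.* Lemma 4 gives uniqueness of the stationary point, which must therefore be the solution. The second order necessary condition gives $\delta\ge0$, and (7.4) gives $\delta=0$.

Fix a small $\eta\in(0,\eta_0]$. By Lemma 5 there are points $0\le t_1<\dots<t_{2n}\le\eta h^{1/2}$, with $n\ge ch^{-1/2}$, such that

$$\Psi_h(t_j)\ge c_1h^{5/2}\ \text{ for odd }j,\qquad\Psi_h(t_j)\le-c_1h^{5/2}\ \text{ for even }j.$$

The remainder in Lemma 6 is at most $C(\eta+h^{1/2})h^{5/2}$. Since $\eta$ is small, every solution of (7.6) with $t=t_j$ satisfies

$$\mu<0\ \text{ for odd }j,\qquad\mu>0\ \text{ for even }j. \tag{7.11}$$

The numbers $\lambda_j=(Y(\cdot,t_j),\omega)$ increase strictly with $j$ and tend to zero with $h$. For $1\le i\le n$, minimize $J_h$ over the admissible discrete controls with

$$\lambda_{2i-1}\le(S_hu,\omega)\le\lambda_{2i}. \tag{7.12}$$

This set is compact, and it contains a constant control. All constraints are linear, so a minimizer $u$ has a Lagrange multiplier $\mu$ for (7.12). The pair $(u,\mu)$ satisfies the first two equations of (7.6). We have $\mu\ge0$ if the lower bound is attained, and $\mu\le0$ if the upper bound is attained. Both cases contradict (7.11). Hence both inequalities in (7.12) are strict, and $u$ is a local solution of $(P_h)$.

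By (7.11), no stationary point of $(P_h)$ lies on a hyperplane $(S_hu,\omega)=\lambda_j$. These hyperplanes separate the $n$ local solutions. □

**Remark 3** *Theorem 5 is a lower bound for the number of local solutions. We do not claim that its exponent is optimal, or that these solutions are global.*
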